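# A Short Proof of Concentration and Consistency for Neural Estimators of Conditional Mutual Information with Nearest Neighbors Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molavipour, Bassi, and Skoglund estimate conditional mutual information (CMI) by training a classifier on data resampled through $k$ nearest neighbors ($k$-NN). Their two theorems state that averages over the resampled data concentrate and that three resulting estimators are consistent.

In this paper, we give short, elementary proofs of both. A sum over the nearest neighbors always lies between two sums of independent variables that have the same mean. This observation replaces McDiarmid's inequality, the covering of space by cones, and the strong consistency theorem for $k$-NN regression. It also improves the exponent in the concentration bound from order $k^2/n$ to order $k$. Consistency then follows from one finite net and one inequality that covers all three estimators.

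*Index Terms:* conditional mutual information, nearest neighbors, concentration inequalities, neural networks.

## I. Introduction

Conditional mutual information measures the dependence that remains between two variables once a third is known. It appears in capacity formulas, in directed information, and in tests of conditional independence, and in practice it often has to be inferred from samples.

One way of doing so, developed in [2] after the neural estimator of [3], is to learn a density ratio with a classifier. For CMI this calls for samples from $p(x|z)p(y,z)$, which the dataset does not contain. In [4] and [5], they are imitated by borrowing a coordinate from the nearest neighbor, and the error is controlled under smoothness conditions. Uniform bounds for the $k$-NN empirical measure, also under smoothness, are given in [6]. The *isolated $k$-NN* method of [1], later extended to time series in [7], is analyzed without smoothness.

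To fix the problem, let $P$ and $Q$ be the laws with densities $p=p(x,y,z)$ and $q=p(x|z)p(y,z)$, and write $P[f]=\int f\,dP$. With $\Gamma^*=p/q$,

$$I(X;Y|Z)=P[\log\Gamma^*]. \tag{1}$$

The estimators of [1] insert a learned ratio into the Donsker–Varadhan (DV) bound, the Nguyen–Wainwright–Jordan (NWJ) bound, or the log-density-ratio (LDR) formula (1).

The core of their analysis is the concentration bound [1, Theorem 1]. Its proof applies McDiarmid's inequality twice and then invokes the exponential $L_1$ bound for $k$-NN regression of [8], which in turn rests on a covering of $\mathbb R^d$ by cones. That last step also needs further justification: the response in [8] is a fixed random variable, whereas here it changes with the query point. Consistency [1, Theorem 2] is then derived with separate bounds for each estimator.

In this paper, we fix the query point first and bracket its $k$-NN sum by two sums of independent variables. Apart from basic probability, the only result needed for the two theorems is Lebesgue's differentiation theorem. Universal approximation is quoted only to show that suitable networks exist.

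Several ingredients have earlier sources. Comparing the neighbors with a deterministic ball of matching probability is a step in [8]. Differentiation takes the place of cones in the study of classification in [9], which conditions on the $(k+1)$-th neighbor. Convexity is used for averages of dependent terms in [10, Sec. 5]. The passage from empirical loss to consistency follows the outline of [1], [2], and related bounds on a density ratio through the excess loss appear in [11], [12]. Our contribution is the equal-mean bracketing in Lemma 2, the joint treatment of the estimators in Lemma 4, and the short proof they yield.

Section II describes the estimators and Section III states the results. Two conditions are used in the proofs of [1] without being spelled out in its theorem statements. We state them explicitly, and Section IV shows that the theorems are false without them. Section V concludes, and the appendices contain all proofs.

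## II. Preliminaries and Challenges

The data are $n$ i.i.d. triples $(X_i,Y_i,Z_i)$ with density $p$ on $\mathcal X^3$, where $\mathcal X\subset\mathbb R^d$. The analysis faces two difficulties:

1. The resampled triples are dependent, and their law is not exactly $Q$.
2. The classifier is trained on the cross-entropy, while the error of interest is the error in CMI.

*Notation:* Logarithms are natural, functions are measurable, and densities are extended by zero outside their domains. Marginal densities are identified by their arguments. The dependence of batch sizes on $n$ is suppressed.

### A. Resampling

All index sets of prescribed size below are drawn independently of the data, so we regard them as fixed. The joint batch consists of $b$ distinct triples, and $\hat P[g]$ is the average of $g$ over it.

**Definition 1** (isolated $k$-NN [1]). Take a set $\mathcal I_m$ of $m$ indices and a disjoint *pool* of $N\ge k$ indices. Let $\mathcal A(z)$ contain the $k$ pool indices $j$ for which $Z_j$ is closest to $z$ in Euclidean distance, with ties broken by index. The average of $g$ over the product batch is

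$$\hat Q[g]:=\frac1m\sum_{i\in\mathcal I_m}\frac1k\sum_{j\in\mathcal A(Z_i)}g(X_j,Y_i,Z_i). \tag{2}$$

In [1], $N=n-m$, unless part of the data is left out to balance the two batches [1, Remark 1].

### B. Approximating the density ratio

The classifier $\omega_\theta$, $\theta\in\Theta$, is a network with a sigmoid output clipped to $[\tau,1-\tau]$, for a fixed $0<\tau<\frac12$. The joint class has weight $p_1$, which may depend on $n$ but stays bounded away from $0$ and $1$. The expected loss is

$$L(\omega):=-p_1P[\log\omega]-(1-p_1)Q[\log(1-\omega)].$$

The empirical loss $L_{\rm emp}$ has $\hat P,\hat Q$ in place of $P,Q$, and $\hat\theta$ minimizes $L_{\rm emp}(\omega_\theta)$ over $\Theta$. Define the optimal classifier, the excess loss, and the learned ratio by

$$\omega^*:=\frac{p_1p}{p_1p+(1-p_1)q},\qquad \mathcal E(\theta):=L(\omega_\theta)-L(\omega^*),\qquad \Gamma_\theta:=\frac{1-p_1}{p_1}\frac{\omega_\theta}{1-\omega_\theta}.$$

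Substituting $\omega^*$ in the last formula gives $\Gamma^*$. Finally, let

$$
\begin{aligned}
I^\theta_{\rm LDR}&:=P[\log\Gamma_\theta],\\
I^\theta_{\rm DV}&:=P[\log\Gamma_\theta]-\log Q[\Gamma_\theta],\\
I^\theta_{\rm NWJ}&:=P[\log\Gamma_\theta]+1-Q[\Gamma_\theta].
\end{aligned}\tag{3}
$$

For $\mathtt{est}\in\{{\rm DV},{\rm NWJ},{\rm LDR}\}$, replacing $P,Q$ by batch averages defines $\hat I^{n,\theta}_{\mathtt{est}}$, and the estimator is $\hat I^{n,\hat\theta}_{\mathtt{est}}$. These averages may use the training batches or test batches of the same sizes.

## III. Main Results

The two theorems are numbered as in [1]. Their parameters are collected in Table I.

**Table I. Parameters.**

| Symbol | Definition |
|---|---|
| $s$ | $k/N$ |
| $\nu$ | $km/(k+m)$ |
| $\Lambda$ | $\sup_n \kappa/\big(\tau p_1(1-p_1)\big)$, with $\kappa$ from Assumption 2 |
| $\gamma_d$ | least number of cones of angle $\pi/6$ at the origin that cover $\mathbb R^d$ |
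| $\delta_1^n(\epsilon,c,M)$ | $2\exp\big(\frac{-2\epsilon^2k^2}{nc^2}\big)+2\exp\big(\frac{-2\epsilon^2k^2}{(n-m)c^2}\big)+\exp\big(\frac{-(n-m)\epsilon^2}{8M^2\gamma_d^2}\big)$ |

The last two rows serve only for comparison with [1].

### A. Concentration results

**Assumption 1.** As $n\to\infty$, we have $b,m,k\to\infty$ and $s\to0$.

**Remark 1.** In [1], $k$ is of order $n^{1/2+\epsilon_0}$ for some $\epsilon_0>0$, $m\ge k$, and $b$ is of order $n$. The condition $k/(n-m)\to0$ enters in [1, Appendix A]. Example 1 shows that it cannot be omitted.

**Theorem 1.** *There is a function $\Delta$, depending only on $p$, with $\Delta(s)\to0$ as $s\to0$ and with the following property. Let $g^{\min}\le g\le g^{\max}$ and $c:=g^{\max}-g^{\min}\in(0,\infty)$. For all $m\ge1$, $1\le k\le N$, and $t>0$,*

$$\mathbb P\Big(\big|\hat Q[g]-Q[g]\big|\ge c\,\big(t+\Delta(s)\big)\Big)\le4e^{-\nu t^2/4}. \tag{4}$$

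*In particular, let Assumption 1 hold with $m\ge k$ and $N=n-m$, and put $M:=\max\{|g^{\min}|,|g^{\max}|\}$. For every $\epsilon>0$ there is an $n_0$ such that, for $n>n_0$,*

$$\mathbb P\Big(\big|\hat Q[g]-Q[g]\big|\ge3\epsilon\Big)\le4\exp\Big(-\frac{k\epsilon^2}{2c^2}\Big)\le\delta_1^n(\epsilon,c,M). \tag{5}$$

*Proof.* See Appendix A. ∎

The outer inequality in (5) is [1, Theorem 1], with its constants. Here $n_0$ depends on $g$ only through $c$.

### B. Consistency of the estimators

Fix a target accuracy $\epsilon^*$, which we may take in $(0,1]$.

**Assumption 2.** There is a finite $\kappa\ge1$ with $q/\kappa\le p\le\kappa q$.

This follows, with $\kappa=\beta/\alpha$, from the condition $\alpha\le p,q\le\beta$ of [1].

**Assumption 3.** The set $\Theta\subset\mathbb R^h$ is bounded, and $|\omega_\theta-\omega_{\theta'}|\le B\|\theta-\theta'\|_2$ at every input. The network is rich enough for the target accuracy:

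$$\inf_{\theta\in\Theta}\mathcal E(\theta)\le\frac{(\epsilon^*)^2}{2\Lambda}. \tag{6}$$

**Remark 2.** Condition (6) makes explicit the choice of hyper-parameters allowed by [1, Assumption 3]. The same choice opens [1, Appendix C], with a tolerance of order $\tau^6(\epsilon^*)^2$. For $\tau<p_1\le\frac12$, our tolerance is at least $\tau^2(\epsilon^*)^2/(4\kappa)$. Example 2 shows that a condition of this kind is needed. It can always be met when the clipping leaves $\omega^*$ intact, as the next statement records.

**Proposition 1.** *Let Assumption 2 hold, and suppose that $\tau\le\omega^*\le1-\tau$ for all $n$, which is the case if $\tau\le\min\{p_1,1-p_1\}/\kappa$. Then, for every $\epsilon^*$, condition (6) holds for all $n$ with one fixed network of sigmoid, softplus, or ReLU units and a bounded $\Theta$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Under Assumptions 1–3, there are constants $C_1,C_2>0$ such that, for all large $n$ and each $\mathtt{est}\in\{{\rm DV},{\rm NWJ},{\rm LDR}\}$,*

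$$\mathbb P\Big(\big|\hat I^{n,\hat\theta}_{\mathtt{est}}-I(X;Y|Z)\big|\ge\epsilon^*\Big)\le C_1e^{-C_2\min\{b,m,k\}}. \tag{7}$$

*Hence, for every $\delta^*>0$, this probability is at most $\delta^*$ for all $n$ beyond some $n^*$.*

*Proof.* See Appendix B. ∎

**Remark 3.** The fourth assumption of [1] asks that $n$ be large, and it is absorbed in $n^*$. The weight used there is $p_1=b/(b+mk)$, subject to $p_1>\tau$. If $mk/n\to\infty$, this weight tends to zero. Keeping $p_1>\tau$ therefore requires balancing the batches as in [1, Remark 1], or reweighting the classes. Theorem 2 covers both options. By a union bound, it also covers the average over a fixed number of trials in [1, Algorithm 1].

## IV. Examples

Both examples use $\mathcal X=[-1,1]$ and densities bounded away from zero and infinity.

**Example 1** (the condition $s\to0$). Let $p=\frac18\big(1+\frac12\operatorname{sgn}(xz)\big)$ and $g=\mathbf 1\{xz>0\}$, so that $Q[g]=\frac34$. The choice $k=\lceil n^{2/3}\rceil$, $m=n-k$ satisfies [1, Assumption 1] as printed, and $\delta_1^n\to0$. However, $s=1$ and every query uses the whole pool. By (10) below, $\hat Q[g]$ converges in probability to the mean of $g$ under $p(x)p(y,z)$, which is $\frac12$.

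**Example 2** (the approximation condition). Let $p=\frac18\big(1+\frac12\operatorname{sgn}(xy)\big)$, so that

$$I(X;Y|Z)=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0.13 .$$

Take $p_1=\frac12$ and $\tau=0.49$, which meet the requirement $\tau<\min\{\frac12,p_1\}$ of [1, Theorem 2]. Every network then has $|\log\Gamma_\theta|\le\log\frac{51}{49}$. All three estimates are at most $2\log\frac{51}{49}<0.09$, whatever the sample size.

## V. Discussion and Final Remarks

We have reproved both theorems of [1] without counting how often a pool point serves as a neighbor. Such a count is what brings bounded differences and cones into the earlier argument. It is unnecessary because each query already concentrates at an exponential rate in $k$, and by convexity an average of queries does so too, however much their neighborhoods overlap.

The distribution and the dimension enter (4) only through the deterministic bias $\Delta(s)$. A rate for $\Delta$ under a smoothness condition would therefore give an explicit sample size. As in [1], the results concern an exact minimizer of the empirical loss, and the error of the optimizer remains a separate question.

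## Appendix A: Proof of Theorem 1

### A. Preliminaries

After an affine change of $g$, it suffices to prove (4) for $0\le g\le1$ and $c=1$.

Since $Z$ has a density, the probability of a ball is continuous in its radius. For $s<1$, let $D_s(z)$ be the smallest closed ball centered at $z$ with $\mathbb P(Z\in D_s(z))=s$. Its radius is 1-Lipschitz in $z$, hence measurable. Put $D_1(z):=\mathbb R^d$. Let $Q_s$ be the law with density

$$q_s(x,y,z):=p(y,z)\,\frac{\int_{D_s(z)}p(x,z')\,dz'}{\int_{D_s(z)}p(z')\,dz'}, \tag{8}$$

and let $\Delta(s):=\int(q-q_s)^+$ be its total variation distance from $Q$. Thus $|Q_s[g]-Q[g]|\le\Delta(s)$. For a fixed query $(y,z)$, define

$$g_k(y,z):=\frac1k\sum_{j\in\mathcal A(z)}g(X_j,y,z),\qquad \bar g(y,z):=\mathbb E\big[g(X,y,z)\,\big|\,Z\in D_s(z)\big].$$

By (8), $\mathbb E[\bar g(Y,Z)]=Q_s[g]$.

**Lemma 1** (Chernoff's bound). *If $W$ is a finite sum of independent $[0,1]$-valued variables and $|\lambda|\le1$, then $\mathbb E\,e^{\lambda(W-\mathbb EW)}\le e^{\lambda^2\mathbb EW}$.*

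*Proof.* We have $e^a\le1+a+a^2$ for $|a|\le1$. Each summand $W_j$ satisfies $W_j^2\le W_j$, so $\mathbb E\,e^{\lambda W_j}\le1+(\lambda+\lambda^2)\mathbb EW_j\le e^{(\lambda+\lambda^2)\mathbb EW_j}$. Multiply over $j$. ∎

**Lemma 2** (bracketing). *For every fixed $(y,z)$ and $|u|\le k$,*

$$\mathbb E\,e^{u(g_k(y,z)-\bar g(y,z))}\le2e^{u^2/k}.$$

*Proof.* Write $G_j:=g(X_j,y,z)$ and $\bar g:=\bar g(y,z)$. Let $\mathcal J$ be the set of pool indices with $Z_j\in D_s(z)$, and put

$$S:=\sum_{j\in\mathcal A(z)}G_j,\qquad U:=\sum_{j\in\mathcal J}G_j,\qquad V:=\sum_{j\in\mathcal J}(1-G_j).$$

Both $\mathcal A(z)$ and $\mathcal J$ are initial segments of the pool ordered by distance from $z$, so one contains the other. If $\mathcal A(z)\subset\mathcal J$, then $S\le U$ and $k-S\le V$. If $\mathcal J\subset\mathcal A(z)$, both inequalities are reversed. In either case,

$$S\ \text{ lies between }\ U\ \text{ and }\ k-V. \tag{9}$$

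Now $U$ is the sum, over the whole pool, of the $N$ independent $[0,1]$-valued variables $G_j\mathbf 1\{Z_j\in D_s(z)\}$, and likewise for $V$. Since $Ns=k$, we have $\mathbb EU=k\bar g$ and $\mathbb EV=k(1-\bar g)$. With $\lambda=u/k$, (9) therefore gives

$$e^{\lambda(S-k\bar g)}\le e^{\lambda(U-\mathbb EU)}+e^{-\lambda(V-\mathbb EV)}.$$

By Lemma 1, each term on the right has mean at most $e^{\lambda^2k}=e^{u^2/k}$. ∎

**Lemma 3.** *$\Delta(s)\to0$ as $s\to0$.*

*Proof.* Lebesgue's differentiation theorem [13, Ch. 7] states that, for integrable $f$ on $\mathbb R^d$ and almost every $z$, the average of $f$ over a ball centered at $z$ tends to $f(z)$ as the radius tends to zero.

Take any sequence $s\to0$. For almost every $z$ with $p(z)>0$, all balls about $z$ have positive probability, so the radius of $D_s(z)$ tends to zero. Divide both integrals in (8) by the volume of $D_s(z)$. Apply the theorem to $z'\mapsto p(z')$, and to $z'\mapsto p(x,z')$, which is integrable for almost every $x$. By Fubini's theorem, $q_s\to q$ almost everywhere on $\{q>0\}$. Since $0\le(q-q_s)^+\le q$, dominated convergence finishes the proof. ∎

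### B. Proof of Theorem 1

Write $\hat Q[g]-Q_s[g]=T_1+T_2$, where

$$T_1:=\frac1m\sum_{i\in\mathcal I_m}(g_k-\bar g)(Y_i,Z_i),\qquad T_2:=\frac1m\sum_{i\in\mathcal I_m}\bar g(Y_i,Z_i)-Q_s[g].$$

Let $\mathcal F$ be generated by the queries $(Y_i,Z_i)_{i\in\mathcal I_m}$, which are independent of the pool. For $|u|\le\min\{k,m\}$, convexity of the exponential and Lemma 2 give

$$\mathbb E\big[e^{uT_1}\,\big|\,\mathcal F\big]\le\frac1m\sum_{i\in\mathcal I_m}\mathbb E\big[e^{u(g_k-\bar g)(Y_i,Z_i)}\,\big|\,\mathcal F\big]\le2e^{u^2/k}.$$

The term $T_2$ is $\mathcal F$-measurable, and Lemma 1 with $\lambda=u/m$ gives $\mathbb E\,e^{uT_2}\le e^{u^2/m}$. Hence $\mathbb E\,e^{u(T_1+T_2)}\le2e^{u^2/\nu}$. For $t\le1$ we may take $u=\pm\nu t/2$, and Markov's inequality yields

$$\mathbb P\Big(\big|\hat Q[g]-Q_s[g]\big|\ge t\Big)\le4e^{-\nu t^2/4}. \tag{10}$$

For $t>1$ the event is empty. Adding the bias $\Delta(s)$ proves (4).

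For (5), use Lemma 3 to choose $n_0$ so that $c\Delta(s)\le\epsilon$ and $s\le\frac14$ for $n>n_0$. Since $m\ge k$, we have $\nu\ge k/2$, and (4) with $t=2\epsilon/c$ gives the first inequality. The second follows from $k/2\ge2k^2/(n-m)\ge2k^2/n$. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

Abbreviate $I:=I(X;Y|Z)$. Ratios are taken on the set $\{p>0\}=\{q>0\}$.

**Lemma 4.** *Under Assumption 2, if $\Lambda\mathcal E(\theta)\le1$, then $|I^\theta_{\mathtt{est}}-I|\le\sqrt{\Lambda\mathcal E(\theta)}$ for all three choices of $\mathtt{est}$.*

*Proof.* Put $\omega:=\omega_\theta$, $\rho:=\Gamma_\theta/\Gamma^*$, and $\chi:=P[\rho+\rho^{-1}-2]$. Note that $Q[\Gamma_\theta]=P[\rho]$. Jensen's inequality and two uses of $\log a\le a-1$ give

$$0\le\underbrace{\log P[\rho]-P[\log\rho]}_{I-I^\theta_{\rm DV}}\le\underbrace{P[\rho-1-\log\rho]}_{I-I^\theta_{\rm NWJ}}\le\chi .$$

Since $a^2\le e^a+e^{-a}-2$, we also have $(I^\theta_{\rm LDR}-I)^2\le P[(\log\rho)^2]\le\chi$. It remains to show that $\chi\le\Lambda\mathcal E(\theta)$.

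Let $R:=p_1P+(1-p_1)Q$, so that $p_1\,dP=\omega^*dR$ and $(1-p_1)\,dQ=(1-\omega^*)\,dR$. Then $L(\omega)=-R[\omega^*\log\omega+(1-\omega^*)\log(1-\omega)]$, and

$$\mathcal E(\theta)=R\left[\int_{\omega^*}^{\omega}\frac{a-\omega^*}{a(1-a)}\,da\right]\ge2R\big[(\omega-\omega^*)^2\big],$$

because $a(1-a)\le\frac14$. On the other hand, $\rho=\frac{\omega(1-\omega^*)}{\omega^*(1-\omega)}$, so

$$\chi=P\left[\frac{(\omega-\omega^*)^2}{\omega(1-\omega)\,\omega^*(1-\omega^*)}\right]=\frac1{p_1}R\left[\frac{(\omega-\omega^*)^2}{\omega(1-\omega)(1-\omega^*)}\right]\le2\Lambda\,R\big[(\omega-\omega^*)^2\big].$$

The last step uses $\omega(1-\omega)\ge\tau/2$ and $1-\omega^*\ge(1-p_1)/\kappa$. The two displays prove the claim. ∎

### B. Proof of Theorem 2

The loss and the estimators are built from averages of four functions:

$$\log\omega_\theta,\qquad\log(1-\omega_\theta),\qquad\log\Gamma_\theta,\qquad\Gamma_\theta .$$

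By the clipping and Assumption 3, there is a $C\ge1$, independent of $n$ and $\theta$, such that all four are bounded by $C$ in absolute value and are $C$-Lipschitz in $\theta$, and such that $\Gamma_\theta\ge1/C$. Set

$$\xi:=\frac{(\epsilon^*)^2}{32\Lambda},\qquad r:=\frac{\xi}{6C(1+C)}.$$

Choose a finite $r$-net $\Theta_0\subset\Theta$, and let $n$ be large enough that $\Delta(s)\le r$.

Let $g$ be one of the four functions at a point of $\Theta_0$. By (4) with $c=2C$ and $t=r$, we have $|\hat Q[g]-Q[g]|\le4Cr$ except with probability $4e^{-\nu r^2/4}$. By Lemma 1 with $\lambda=\pm r/2$ and Markov's inequality, $|\hat P[g]-P[g]|\le2Cr$ except with probability $2e^{-br^2/4}$. Since $\nu\ge\frac12\min\{k,m\}$, all these bounds hold together, for training and test batches, outside an event of probability at most

$$48\,|\Theta_0|\exp\big(-r^2\min\{b,m,k\}/8\big). \tag{11}$$

Outside that event, the Lipschitz property puts every batch average within $6Cr$ of its target, for every $\theta\in\Theta$. As $\log$ is $C$-Lipschitz on $[1/C,\infty)$, it follows that

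$$|L_{\rm emp}(\omega_\theta)-L(\omega_\theta)|\le\xi\quad\text{and}\quad|\hat I^{n,\theta}_{\mathtt{est}}-I^\theta_{\mathtt{est}}|\le\xi\qquad\text{for all }\theta\in\Theta .$$

Because $\hat\theta$ minimizes the empirical loss, (6) gives

$$\Lambda\mathcal E(\hat\theta)\le\Lambda\Big(\inf_{\theta}\mathcal E(\theta)+2\xi\Big)\le\Big(\frac{3\epsilon^*}{4}\Big)^2 .$$

Lemma 4 and $\Lambda\ge1$ now yield $|\hat I^{n,\hat\theta}_{\mathtt{est}}-I|\le\xi+\frac34\epsilon^*<\epsilon^*$. Thus (11) is a bound of the form (7). ∎

## Appendix C: Proof of Proposition 1

We use [14, Theorem 1]: networks with one hidden layer and a bounded nonconstant activation are dense in $L_1(\mu)$ for every finite measure $\mu$ on a Euclidean space. This extends to a softplus or ReLU activation $\sigma$, since $\sigma(a+1)-\sigma(a)$ is bounded and nonconstant.

As $\log\Gamma^*$ is bounded, some network $f$ satisfies

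$$(P+Q)\big[|f-\log\Gamma^*|\big]\le\frac{(\epsilon^*)^2}{2\Lambda}.$$

The logit of $\omega^*$ is $\log\Gamma^*+\log\frac{p_1}{1-p_1}$. Add the same constant to the output bias of $f$, then apply the sigmoid and the clipping to obtain $\omega_\theta$. These parameters stay in a bounded set as $n$ varies.

Since $\omega^*\in[\tau,1-\tau]$, clipping can only bring the logit closer to that of $\omega^*$. Both $\log\omega$ and $\log(1-\omega)$ are 1-Lipschitz functions of the logit. Therefore $\mathcal E(\theta)\le(P+Q)[|f-\log\Gamma^*|]$, which proves (6).

The stated sufficient condition on $\tau$ follows from $\omega^*\ge p_1/\kappa$ and $1-\omega^*\ge(1-p_1)/\kappa$. ∎
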